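# On the Number of Observations Needed in Stochastic Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Foreword

In stochastic discrete optimization, branch and bound is expensive for two reasons. It examines many subsets, and the bound for each subset is an expectation that must be estimated from many scenario subproblems. We show that the second cost almost disappears when a single split has a small effect.

Suppose that outcomes lie in $[0,1]$, that the partition rule is fixed, and that one split raises the optimal value of a scenario subproblem by at most a known number $b$. For $\varepsilon\le b$ we find and certify an $\varepsilon$-optimal decision, with probability $1-\delta$, by solving
$$O\Big(\frac{1+b^2N}{\varepsilon^2}\,\ln\frac1{\varepsilon\delta}\Big)$$
single-scenario subproblems. Here $N$ is the size of the tree built from *exact* wait-and-see bounds with a cutoff $\varepsilon$ above the optimum. For $\varepsilon$ of order $b$, this is a logarithmic number of subproblems per node plus the cost of evaluating one decision. For $\delta\le\varepsilon\le b/192$, the bound is worst-case optimal up to a constant on every partition tree, among methods that see the problem through scenario subproblems at its nodes. If scenarios are never reused, order $b^{-2}$ subproblems per node can be necessary.

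## 1 Introduction

Our aim is to determine how many observations the stochastic branch and bound method needs and where they should be made. Norkin, Ermoliev and Ruszczyński [14] introduced the method and proved its almost sure convergence. They obtained lower bounds by interchanging minimization and expectation, so that one observation of a subset is one scenario subproblem solved over it. They closed by asking for a theory of efficiency and for allocation rules based on it.

Consider first two actions with outcomes in $[0,1]$. Estimating either mean within $\varepsilon$ takes about $\varepsilon^{-2}$ observations. If the outcomes differ by at most $b$ in every scenario, then about $(b/\varepsilon)^2$ common scenarios suffice for the difference of the means. Once the first action has been evaluated, the second is cheap.

Repeating this from parent to child in a search tree meets two obstacles. Errors accumulate along paths, in a tree whose explored part is not known in advance. Moreover, small samples will underestimate some of the exponentially many bounds, and one such error can open an arbitrarily large subtree.

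We overcome both obstacles. For outcomes in $[0,1]$, a fixed partition tree and increments at most $b$, we prove the following.

- For $\varepsilon\le b$, the bound in the Foreword holds, with no further dependence on the depth of the tree or the number of actions (Theorem 3.2). For financing $n$ projects, with accuracy equal to a bound on the cost and income of one project, it reads $O((N+n^2)\ln(n/\delta))$.
- A finer bound uses the sum of the optimality gaps of the nodes, the *dual integral* of the exact method. It is tight up to logarithms for every pattern of exact bounds satisfying the conditions of Theorem 4.2.
- On every problem, a correct method needs order one observation per node of the exact tree, for any cutoff more than $\varepsilon$ below the optimum (Theorem 4.1). After a common shock is added to the problem, a method that never reuses a scenario needs order $b^{-2}$ per node (Theorem 4.4).

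In [14] the method is viewed as a bandit problem whose arms are collections of actions. The last result shows that a bandit model with independent observations misses a large part of the achievable efficiency.

The method was extended to global optimization in [15], and its complexity in belief trees was studied in [4]. Sample average approximation [10] uses $O(\varepsilon^{-2}\ln(|X|/\delta))$ scenarios for a feasible set $X$, and each of them enters the bound at every node. Recent finite-time results concern branch and bound with noisy relaxations [16], the choice between sampling and expanding a node of a game tree [2], and certified Lipschitz optimization [17]. The last two use independent observations. To our knowledge, no earlier analysis gives a logarithmic number of observations per node of a general branch and bound tree.

Several tools are borrowed. Common scenarios are standard in the estimation of optimality gaps [13]. Telescoping sums with unequal sample sizes come from multilevel Monte Carlo [7], [8], and repeated search with a rising cutoff comes from [11]. Repairing errors by backtracking, in place of a union bound, goes back to [6]. Our schedule of checks resembles that of [12].

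Section 2 describes the model. Section 3 presents and analyses the method, section 4 proves the lower bounds, and section 5 lists what remains open.

## 2 The model

We consider the problem
$$F^*=\min_{x\in X}\,[\,F(x)=\mathbf Ef(x,\theta)\,],$$
where $X$ is a finite set of feasible actions. As in [14], a fixed partition rule defines a tree of subsets. Its root is $X$, its leaves are the singletons, and every other node is split into at least two children. The parent of $v\ne X$ is denoted by $v'$. Put
$$\varphi(v,\theta)=\min_{x\in v}f(x,\theta),\qquad L(v)=\mathbf E\varphi(v,\theta),\qquad Z(v,\theta)=\varphi(v,\theta)-\varphi(v',\theta).$$
Thus $L$ is the interchange, or wait-and-see, bound. The *increment* $Z$ is nonnegative in every scenario. We make two assumptions throughout.

**(A1)** $0\le f(x,\theta)\le1$.

**(A2)** $Z(v,\theta)\le b$ for all $v\neq X$ and all $\theta$, where $b\in(0,1]$ is known.

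With $b=1$, the second assumption follows from the first.

An *observation* consists of choosing a node $v$ and a scenario $\theta$, and receiving $\varphi(v,\theta)$ together with a minimizer. The scenario is either drawn independently or has been used before. A method knows the tree and $b$, and learns about the problem only through observations. The rule that selects among minimizers is part of the problem.

Our benchmark is the exact tree with cutoff $y$:
$$T(y)=\{X\}\cup\{v\ne X:\ L(v')\le y\},\qquad N(y)=|T(y)|.$$
If $L$ were known, always splitting the subset with the smallest bound would generate all of $T(y)$ for each $y<F^*$, and nothing outside $T(F^*)$. For $0\le y\le F^*$ define
$$g(u)=\max\{y-L(u),0\},\qquad D(y)=\sum_{v\ne X}g(v'),\qquad W(y)=D(y)+\varepsilon N(y+\varepsilon).$$
The number $D(F^*)$ is the dual integral of the exact method, with time measured in nodes (compare [1]).

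**Lemma 2.1** *For $0\le y\le F^*$, we have $D(y)\le2bN(y)$ and $\sum_{v\ne X}g(v')^2\le4bD(y)$.*

**Proof.** The function $g$ vanishes at the leaves, and every other node has at least two children. Hence $\sum_{v\ne X}g(v)^r\le\frac12\sum_{v\ne X}g(v')^r$ for $r=1,2$, and so
$$\sum_{v\ne X}g(v')^r\le2\sum_{v\ne X}\big(g(v')^r-g(v)^r\big).$$
The difference $g(v')-g(v)$ lies in $[0,b]$ and vanishes outside $T(y)$. Also $g(v')^2-g(v)^2\le2b\,g(v')$. Both assertions follow. ∎

If $X=\{0,1\}^n$ and each split fixes one variable, then (A2) holds whenever changing one variable changes $f$ by at most $b$. Indeed, a minimizer in the parent can be moved into either child by at most one change. This applies to the first two models below, both taken from [14].

**Example 1.** *Project financing*

We choose which of $n$ projects to start. After their incomes and nonnegative resource demands become known, we continue the best feasible subset. Let all starting costs and incomes lie in $[0,a]$. One starting decision changes the net cost by at most $a$, and the net cost lies in $[-na,na]$. After rescaling, $b=1/(2n)$. The data of different projects may be arbitrarily dependent.

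**Example 2.** *Facility location*

There are $n$ sites, all costs are nonnegative, and unserved demand is penalized. Suppose that each opening cost, and each capacity multiplied by the largest unit penalty, is at most $a$. Suppose also that serving nobody costs at most $na$. Opening or closing one facility changes the total cost by at most $a$. Again $b=1/(2n)$ after rescaling.

**Example 3.** *Probability of failure*

If $f$ indicates the violation of a pollution standard, we take $b=1$. Any saving then comes from nodes with small gaps, and is measured by $W$.

## 3 Branch and bound with estimated increments

### 3.1 Outline of the method

The method searches the tree repeatedly, with a slowly rising cutoff. It combines three operations:

- the bound of a child is estimated by adding an average of increments to the estimate of its parent;
- rare direct estimates stop searches that have entered a subtree by mistake;
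- actions reached by the search are tested in batches.

The number of increments averaged *grows* with the distance of the parent's estimate below the cutoff. Subsets close to the cutoff therefore receive the fewest observations. This is accurate enough because an increment has variance at most $b$ times its mean, so a path gathers variance only while its bound rises. It is cheap because, by Lemma 2.1, few nodes lie far below the cutoff.

We use one published subroutine, median elimination [5]. Given $j$ actions with outcomes in $[0,1]$, an accuracy $\gamma\in(0,1)$ and $\beta\ge1$, it makes $O(j\beta/\gamma^2)$ observations. With probability at least $1-e^{-\beta}$, it returns an action whose mean is within $\gamma$ of the smallest of the $j$ means.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 3.2 The algorithm

Let $0<\varepsilon\le b$ and $0<\delta\le1/16$. Set
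$$\gamma=\frac{\varepsilon}{10},\qquad \beta=8\ln\frac1{\gamma\delta},\qquad \ell=\ln\Big(1+\frac b\gamma\Big),\qquad M_i=\Big\lceil\frac{\beta+i}{\gamma^2}\Big\rceil,\qquad P_i=2^iM_0^2 .$$
The allocation rule is
$$m(G)=\Big\lceil\frac{2\beta}{\gamma^2}\,(G+b)\min\{\ell G,\ G+b\}\Big\rceil. \tag{3.1}$$
Round $k=0,1,\dots,\lfloor1/\gamma\rfloor+4$ uses the cutoff $y_k=k\gamma$. There are at most $2/\gamma$ rounds.

**Initialization.** Let $\xi$ be the average of $\varphi(X,\cdot)$ over $M_0$ scenarios. Associate with each $v\ne X$ its own sequence of independent copies of $Z(v,\theta)$. A term is computed, by two observations, only when first needed, and is kept for later rounds. Reserve a further sequence $\theta_1,\theta_2,\dots$ and write
$$\bar L_i(v)=\frac1{M_i}\sum_{s=1}^{M_i}\varphi(v,\theta_s).$$
These averages are nondecreasing along every path from the root. All the sources of scenarios are independent.

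**Bound estimation.** In round $k$ put $\xi_k(X)=\xi$. Call a node $u$ *open* if $\xi_k(u)$ is defined and $\xi_k(u)\le y_k$. For a child $v$ of an open node $u$, define
$$\xi_k(v)=\xi_k(u)+\bar Z,$$
where $\bar Z$ is the average of the first $m\big(y_k+\gamma-\xi_k(u)\big)$ terms of the sequence of $v$.

**Partitioning.** Begin round $k$ by announcing the lower bound $\underline F=y_k-4\gamma$. Then search the tree depth first from the root. A *step* visits one node and computes $\xi_k$ there. Children are visited only if their parent is open.

**Checking.** After step $t=1,2,\dots$ of the round, do the following for each $i\ge0$ such that $P_i$ divides $t$. Take the last $P_i$ nodes of the path from the root to the current node, or the whole path if it is shorter. Find by bisection the highest of them with $\bar L_i>y_k$. If there is one, skip the rest of its subtree in this round.

**Selection.** Group the open leaves visited in the round, in order of arrival, into batches of sizes $1,2,3,\dots$. Process each batch as soon as it is full, and any nonempty remainder at the end of the round. To process batch $j$, apply median elimination with parameters $\gamma,\beta$ and fresh scenarios. Evaluate the winner $\hat x$ on $M_j$ further fresh scenarios. If the average is at most $y_k+5\gamma$, stop and return $(\hat x,\underline F)$.

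If the last round ends without acceptance, return an arbitrary answer.

Whether a node is open depends only on $\xi$ and the increment sequences. We use this notion whether or not the search actually reaches the node.

### 3.3 Accuracy along a path

Call a path from the root *accurate in round $k$* if

- every open node $u$ on it satisfies $|\xi_k(u)-L(u)|\le3\gamma$, and
- its first non-open node $u$, if there is one, satisfies $L(u)\ge y_k-3\gamma$.

**Lemma 3.1** *A fixed path, of any length, is accurate in a fixed round with probability at least $1-4e^{-\beta}$.*

**Proof.** Let the path be $v_0=X,v_1,\dots$. By Hoeffding's inequality, $|\xi-L(X)|\le\gamma$ except with probability $2e^{-\beta}$. This settles the case of a non-open root.

As long as $v_{j-1}$ is open, write
$$G_{j-1}=y_k+\gamma-\xi_k(v_{j-1})\ge\gamma,\qquad m_j=m(G_{j-1}),\qquad p_j=L(v_j)-L(v_{j-1}),$$
and let $\bar Z_j$ be the average used at $v_j$. Put $\lambda=\beta/\gamma$ and $\rho_j=\lambda b/m_j$. By (3.1),
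$$\rho_j\le\gamma h(G_{j-1}),\qquad\text{where}\quad h(G)=\frac{b}{2\ell G(G+b)}+\frac{b}{2(G+b)^2}.$$
The function $h$ is decreasing and $\int_\gamma^\infty h\le1$. Since $\ell\ge\ln11$ and $\gamma\le b/10$, we also have $\rho_j\le1/2$.

For $s>-1$ and $Z\in[0,b]$, convexity gives $(1+s)^{Z/b}\le1+sZ/b$. Condition on the samples belonging to $v_0,\dots,v_{j-1}$, which determine $m_j$. Then
$$\mathbf E\,(1+s)^{m_j\bar Z_j/b}\le\exp(m_jsp_j/b).$$
Take $s=\pm\rho_j$ and use $\ln(1\pm\rho)\ge\pm\rho-\rho^2$ for $0\le\rho\le1/2$. Conditionally, we obtain
$$\mathbf E\exp\big(\lambda[\pm(\bar Z_j-p_j)-\rho_j\bar Z_j]\big)\le1.$$
For either sign, the products of these exponentials, stopped at the first non-open node, form a nonnegative supermartingale. By the maximal inequality, except with probability $2e^{-\beta}$,
$$\sum_{i=1}^j\big[\pm(\bar Z_i-p_i)-\rho_i\bar Z_i\big]\le\gamma \tag{3.2}$$
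for both signs and all $j$ up to and including that node.

If $v_j$ is open, then $\bar Z_i=G_{i-1}-G_i$ for $i\le j$ and $G_j\ge\gamma$. Therefore
$$\sum_{i=1}^j\rho_i\bar Z_i\le\gamma\sum_{i=1}^jh(G_{i-1})(G_{i-1}-G_i)\le\gamma\int_\gamma^\infty h\le\gamma. \tag{3.3}$$
Together with (3.2) and the error at the root, this gives $|\xi_k(v_j)-L(v_j)|\le3\gamma$.

If $v_j$ is the first non-open node, replace $\bar Z_j$ by the smaller number $G_{j-1}-\gamma$. Inequality (3.2) with the plus sign remains true, because $1-\rho_j\ge0$. Now (3.3) applies with $G_j=\gamma$, and the modified estimate at $v_j$ equals $y_k$. Hence $y_k\le L(v_j)+3\gamma$. ∎

### 3.4 Efficiency

**Theorem 3.2** *Assume (A1) and (A2), let $0<\varepsilon\le b$ and $0<\delta\le1/16$, and fix $y\in[0,F^*]$. With probability at least $1-\delta$ both of the following hold.*

(i) *Every announced bound is at most $F^*$, and the output satisfies*
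$$\underline F\le F^*\le F(\hat x)\le\underline F+\varepsilon .$$

(ii) *The algorithm stops, or announces a bound greater than $y$, after at most*
$$Q(y)=\frac C{\varepsilon^2}\,\ln\frac1{\varepsilon\delta}\,\Big[1+\min\Big\{b^2N(y+\varepsilon),\ \ bW(y)\ln\frac{2b}\varepsilon\Big\}\Big] \tag{3.4}$$
*observations. In particular, for $y=F^*$ it stops within $Q(F^*)$ observations.*

**Proof.** Let $k(y)$ be the first $k$ with $y_k>y+3\gamma$, so that $y_{k(y)}\le y+4\gamma$. Put $k^*=k(F^*)$, and fix an optimal action $x^*$. Call an action *good in round $k$* if $F(x)\le y_k+3\gamma$, and *bad* otherwise.

*Correctness.* Consider four events.

(a) The path to $x^*$ is accurate in round $k^*$.

(b) $\bar L_i(\{x^*\})\le F^*+\gamma$ for all $i$.

(c) Every evaluation of a batch winner has error at most $\gamma$.

(d) Median elimination succeeds on the first processed batch that contains a good action, if there is such a batch.

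By Lemma 3.1, (a) fails with probability at most $4e^{-\beta}$. Hoeffding's inequality bounds the failure probabilities of (b) and (c) by
$$\sum_{i\ge0}e^{-2(\beta+i)}\le e^{-\beta}\qquad\text{and}\qquad\frac2\gamma\sum_{j\ge1}2e^{-2(\beta+j)}\le e^{-\beta}.$$
Event (d) concerns one call with fresh scenarios, so it fails with probability at most $e^{-\beta}$. The total is at most $7e^{-\beta}\le\delta/2$.

Suppose that all four events occur. The first batch containing a good action has a winner with $F\le y_k+4\gamma$, and this winner is accepted.

If round $k^*$ is reached, every node containing $x^*$ has $L\le F^*<y_{k^*}-3\gamma$, so it is open by (a). By (b) and the monotonicity of $\bar L_i$, no check skips the subtree of such a node. Thus $x^*$, which is good, enters a batch unless the algorithm has already stopped.

The algorithm therefore stops by round $k^*$, and every announced bound is at most $y_{k^*}-4\gamma\le F^*$. By (c), an action accepted in round $k$ has $F(\hat x)\le y_k+6\gamma=\underline F+\varepsilon$. This proves (i).

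For (ii) it suffices to count the observations in rounds $k\le k(y)$, because the next round announces $y_{k(y)}-3\gamma>y$. Only these rounds are considered below. In each of them $T(y_k+3\gamma)\subset T(y+\varepsilon)$. Write
$$N=N(y+\varepsilon),\qquad W=W(y),\qquad V=\min\{b^2N,\ \ell bW\}.$$
Lemma 2.1 gives $\varepsilon N\le W\le3bN$, whence
$$\varepsilon^2N\le V,\qquad bW\le3V. \tag{3.5}$$

*Wasted steps.* Call $v$ *critical* in round $k$ if $v\in T(y_k+3\gamma)$ and $L(v)>y_k+3\gamma$. A step is *wasted* if it visits an open critical node or a descendant of one. Every other step visits a node of $T(y_k+3\gamma)$. Every bad action placed in a batch is visited in a wasted step.

For a critical node $v$, let $I$ be the first $i$ with $\bar L_i(v)>y_k$. Hoeffding's inequality gives $\mathbf P\{I>i\}\le e^{-2(\beta+i)}$, so $\mathbf EP_I\le2M_0^2$.

At most $P_I$ steps of the round are made in the subtree of $v$. Indeed, these steps are consecutive. If there are $P_I$ of them, one of the first $P_I$ has a number divisible by $P_I$. At that moment $v$ is among the last $P_I$ nodes of the current path. The check then skips the rest of the subtree of $v$ or of an ancestor of $v$.

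By Lemma 3.1, a critical node is open with probability at most $4e^{-\beta}$, and this event is independent of $I$. Let $S$ be the total number of wasted steps. Let $B$ count the pairs $(k,v)$, with $v\in T(y+\varepsilon)$, for which the path to $v$ is not accurate in round $k$. Then
$$\mathbf E(S+B)\le\frac2\gamma\,N\cdot4e^{-\beta}(2M_0^2+1)\le C\delta\gamma^2N.$$
Here we used $M_0\le2\beta/\gamma^2$, $e^{-\beta}=(\gamma\delta)^8$ and $\beta^2\gamma\delta\le35$. By Markov's inequality, except with probability $\delta/2$,
$$S+B\le C\gamma^2N. \tag{3.6}$$
From now on assume (3.6) as well as (a)–(d).

*Cost of the increments.* Let $v\in T(y+\varepsilon)$ have an open parent in round $k$, and let the path to $v$ be accurate. The argument of $m$ is then at most
$$y+8\gamma-L(v')\le g(v')+\varepsilon.$$
Since increments are stored, all such requests together use at most $\sum_v m(g(v')+\varepsilon)$ terms, where $v$ ranges over $T(y+\varepsilon)\setminus\{X\}$. By Lemma 2.1,
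$$\sum_v(g(v')+2b)^2\le24b^2N,\qquad\sum_v(g(v')+2b)(g(v')+\varepsilon)\le7bW.$$
The number of these terms is thus at most $N+C\beta V/\gamma^2$.

There are at most $S+B$ other requests. Each uses at most $C\beta/\gamma^2$ terms, because the argument of $m$ never exceeds $3/2$. By (3.5) and (3.6), all increments cost at most $C\beta V/\gamma^2$ observations.

*Cost of the checks.* A check with index $i$ costs at most $M_i(1+\log_2P_i)$, and $M_i\le(1+i)M_0$. The checks in a round of $t$ steps therefore cost at most
$$t\sum_{i\ge0}\frac{(1+i)(1+i+2\log_2M_0)}{2^iM_0}\le Ct.$$
A node $v\ne X$ belongs to $T(y_k+3\gamma)$ for at most $(g(v')+\varepsilon)/\gamma$ of the rounds considered. The total number of steps is thus at most $(W+2)/\gamma+S$. By (3.5), (3.6) and $\gamma\le b$, this is at most $C(1+V)/\gamma^2$.

*Cost of the selection.* Batch $j$ costs at most $Cj\beta/\gamma^2$. A processed batch that does not stop the algorithm contains only bad actions. Hence a batch with index $j\ge2$ follows a batch of $j-1$ bad actions, while a batch with index $1$ is either bad or final. The indices of all processed batches sum to at most $1+3S$. Selection and the estimate at the root thus cost at most $C\beta(\gamma^{-2}+N)$.

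The three costs add up to at most $C\beta(1+V)/\gamma^2$, which gives (3.4). ∎

**Remark.** *Theorem 3.2 holds for any scenario bounds with $0\le\varphi\le1$, $0\le Z\le b$ and $\varphi(\{x\},\theta)=f(x,\theta)$. If observed increments are truncated at $b$, assertion (i) holds even when the condition $Z\le b$ fails.*

**Proof.** No other property of $\varphi$ was used. After truncation, Lemma 3.1 holds with $L$ replaced by a function that is no larger. The path to $x^*$ is therefore still open in round $k^*$, and the rest of the proof of (i) is unchanged. ∎

Relaxed scenario subproblems are thus covered whenever they satisfy these three conditions. A wrong guess of $b$ can slow the truncated method but does not invalidate its certificate.

**Example 4.** *Project financing (continued)*

Accuracy $a$ in the original units corresponds to $\varepsilon=b=1/(2n)$. The algorithm solves
$$O\big((N(F^*+\varepsilon)+n^2)\ln(n/\delta)\big)$$
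scenario subproblems. When a common random factor moves all incomes, evaluating even one portfolio to this accuracy can take order $n^2$ scenarios.

## 4 Lower bounds on the number of observations

In this section $|X|\ge2$, $\varepsilon>0$ and $0<\delta\le1/16$. A method, possibly randomized, is *correct* if on every problem satisfying (A1) and (A2) it stops with $F(\hat x)>F^*+\varepsilon$ with probability at most $\delta$. It is *certifying* if it also reports $\underline F$, and stops with $F^*\notin[\underline F,\underline F+\varepsilon]$ with probability at most $\delta$. Our algorithm is certifying. A method *uses $Q$ observations* on a problem if it stops within $Q$ observations with probability at least $1-\delta$.

We construct problems by prescribing $\varphi$ at the root together with nonnegative increments. If in every scenario each non-leaf has a child with zero increment, then $\varphi(v,\theta)$ is indeed the minimum of the values at the leaves below $v$. The minimizers are the leaves reached from $v$ through zero increments.

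### 4.1 The size of the exact tree

The first bound is a stochastic counterpart of the adversary argument for best-first search in [3].

**Theorem 4.1** *If a correct method uses $Q$ observations on a problem satisfying (A1) and (A2), then $Q\ge N(y)/3-1$ for every $y<F^*-\varepsilon$.*

**Proof.** We may assume $L(X)\le y$. Let $\mathcal P$ consist of the nodes $v$ with $L(v')\le y<L(v)$. These are the terminal nodes of $T(y)$. They partition $X$, and $|\mathcal P|\ge\max\{2,N(y)/2\}$.

Fix $v\in\mathcal P$ and $x\in v$. Modify the problem by setting to zero the increments of all nodes on the path from $v$ to $x$, including $v$. Assumptions (A1) and (A2) are preserved, and every old minimizer remains a minimizer, so we keep the same selection rule. The new value of $x$ is $L(v')<F^*-\varepsilon$. Actions outside $v$ keep their values and are no longer $\varepsilon$-optimal.

Run the method on both problems with the same randomness. The runs agree until $v$ or one of its descendants is observed. Say that $v$ is *touched* if this happens or if $\hat x\in v$. By correctness on the modified problem, the original run stops with $v$ untouched with probability at most $\delta$.

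A run with at most $Q$ observations touches at most $Q+1$ members of $\mathcal P$. Summing over $v$ gives
$$(1-\delta)(|\mathcal P|-Q-1)\le\delta|\mathcal P|.$$
Hence $Q+1\ge2|\mathcal P|/3\ge N(y)/3$. ∎

### 4.2 The dual integral

Next we prescribe the exact bounds and choose the noise. The proof uses the change of measure familiar from bandit problems [9]. Averaging over the location of the change avoids a logarithmic loss, as it does for Lipschitz functions in [17].

**Theorem 4.2** *On any partition tree, let a function $L$ satisfy $L(X)\ge1/4$ and $0\le L(v)-L(v')\le b/8$. Suppose that $L=1/2$ at the leaves and $L\le1/2-24\varepsilon$ at all other nodes. Then there is a problem satisfying (A1) and (A2), with exact bounds $L$, on which every correct method that uses $Q$ observations has*
$$Q\ge c\,\frac{bW(F^*)}{\varepsilon^2}\ln\frac1\delta .$$
*For certifying methods, $bW(F^*)$ may be replaced by $1+bW(F^*)$.*

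**Proof.** *The problem.* Let $d(u)$ be the number of children of $u$. For $v\ne X$ put
$$p_v=L(v)-L(v'),\qquad q_v=\frac{p_v}{1-L(v')},\qquad r_v=\frac{q_v}{b\,(1-1/d(v'))}\le\frac{4p_v}b\le\frac12,$$
and put $r_X=L(X)$. A scenario consists of a Bernoulli variable $H_v$ with mean $r_v$ for each node, and a uniformly chosen child $J_u$ of each non-leaf $u$, all independent. Define
$$\varphi(X)=H_X,\qquad1-\varphi(v)=(1-\varphi(v'))\big(1-bH_v\mathbf 1\{J_{v'}\ne v\}\big).$$
The values lie in $[0,1]$, the increments lie in $[0,b]$, and the increment of $J_u$ is zero. By independence and induction,
$$\mathbf E(1-\varphi(v))=(1-L(v'))(1-q_v)=1-L(v).$$
The reported minimizer is the leaf reached by following the children $J_u$.

Here $F^*=1/2$. Write $g=1/2-L$ and $D=D(F^*)$. Since $g(v')\ge24\varepsilon$ for all $v\ne X$, we have $W(F^*)\le2D$.

*Choice of an action.* Halt the method after $Q$ observations. The nodes that contain its output with probability above $1/2$ form a path from the root. Extend this to a path $\Gamma$ ending at a leaf. The numbers $p_v$ along $\Gamma$ sum to $g(X)$, so
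$$\Lambda:=\sum_{v\notin\Gamma}p_v=\sum_{u\text{ not a leaf}}(d(u)-1)g(u).$$
Consequently $\Lambda\ge D/2$ and $\Lambda\ge24\varepsilon(|X|-1)\ge12\varepsilon|X|$.

Let $n(v)$ be the expected number of observations at $v$ or below it. Charge each observation to one action in the observed set, and mix the normalized expected charges equally with the uniform distribution. This gives a probability measure $\mu$ on $X$ with
$$n(v)\le2Q\mu(v),\qquad\mu(v)\ge\frac1{2|X|}\qquad\text{for all nodes }v.$$
The function
$$R(x)=\sum_{v\ni x,\ v\notin\Gamma}\frac{p_v}{\mu(v)}$$
has $\mu$-average $\Lambda$. Fix $x$ with $R=R(x)\ge\Lambda$, and let $w$ be the highest node outside $\Gamma$ that contains $x$.

*The alternative problem.* For the nodes $v\ni x$ outside $\Gamma$, replace $r_v$ by $(1-t_v)r_v$, where
$$t_v=\frac{3\varepsilon}{\mu(v)R}\le\frac12 .$$
Then $\sum t_vp_v=3\varepsilon$, and the new objective $\tilde F$ satisfies
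$$1-\tilde F(x)=\frac12\prod_v\Big(1+\frac{t_vq_v}{1-q_v}\Big)\ge\frac12(1+3\varepsilon).$$
Actions outside $w$ still have value $1/2$, so they are no longer $\varepsilon$-optimal. Let $E$ be the event that the halted method returns such an action. Then $\mathbf P(E)\ge1/2-\delta$ in the original problem and $\tilde{\mathbf P}(E)\le\delta$ in the alternative. The relative entropy $K$ of the original run with respect to the alternative run therefore satisfies
$$K\ge\mathbf P(E)\ln\frac1\delta-\ln2\ge\frac3{16}\ln\frac1\delta .$$

To bound $K$ from above, reveal more at each observation: all the variables $J_u$ of the scenario, and its variables $H_v$ on the path to the observed node. These determine the reply. The variable $H_v$ is revealed in an expected number of at most $n(v)$ scenarios, and repeated revelations add nothing. For $r,t\le1/2$, the relative entropy of Bernoulli$(r)$ with respect to Bernoulli$((1-t)r)$ is at most $4t^2r$. The chain rule gives
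$$K\le\sum_v4n(v)t_v^2r_v\le\frac{32Q}b\sum_v\mu(v)t_v^2p_v=\frac{288\,Q\varepsilon^2}{bR}\le\frac{576\,Q\varepsilon^2}{bD}.$$
This proves the first assertion.

For a certifying method, consider also the alternative in which only $r_X$ is lowered, by $3\varepsilon$. Its optimal value is at most $1/2-3\varepsilon/2$, and the relative entropy of the runs is at most $CQ\varepsilon^2$. Stopping within $Q$ observations with $\underline F\ge1/2-\varepsilon$ has probability at least $1-2\delta$ originally and at most $\delta$ in the alternative. Hence $Q\ge c\,\varepsilon^{-2}\ln(1/\delta)$. Averaging the two bounds completes the proof. ∎

**Corollary 4.3** *Let $\delta\le\varepsilon\le b/192$. On any partition tree with $N\ge3$ nodes, the best certifying method uses*
$$\Theta\Big(\frac{1+b^2N}{\varepsilon^2}\ln\frac1\delta\Big)$$
*observations in the worst case over problems satisfying (A1) and (A2).*

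**Proof.** Theorem 3.2 gives the upper bound. For the lower bound, apply Theorem 4.2 with $L=1/2-b/8$ at all non-leaves. Then $D(F^*)=b(N-1)/8$. ∎

### 4.3 Independent observations

Our algorithm solves the parent and the child in the same scenario. The last theorem shows that some reuse of scenarios is necessary.

**Theorem 4.4** *Let $f_0$ be any problem with values in $[0,1/2]$ that satisfies (A2). Let $f=f_0+U$, with the same reported minimizers, where $U$ is an independent component of the scenario with density $\psi(u)=4\sin^2(2\pi u)$ on $[0,1/2]$. If a correct method never reuses a scenario and uses $Q$ observations on $f$, then*
$$Q\ge c\,\frac{N(y)-1}{b^2}\qquad\text{for every }y<F^*-\varepsilon .$$

**Proof.** Assume $N(y)>1$, define $\mathcal P$ as in Theorem 4.1, and halt the method after $Q$ observations. At least half the members of $\mathcal P$ contain the output with probability at most $1/2$. One of them, $v$, receives in its subtree an expected number $n\le4Q/N(y)$ of observations.

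Descend from $v$ to a leaf by choosing uniformly random children. For a node $w$, let $\kappa(w)$ count the nodes of this descending path that contain $w$. Outside the subtree of $v$ we have $\kappa(w)=0$. Inside it, $\mathbf P\{\kappa(w)>j\}\le2^{-j}$, so $\mathbf E\kappa(w)^2\le6$. We can therefore fix the path so that the observed nodes $w_1,w_2,\dots$ satisfy
$$\mathbf E\sum_t\kappa(w_t)^2\le6n.$$
Set the increments on this path to zero, as in Theorem 4.1. In the modified problem no action outside $v$ is $\varepsilon$-optimal.

Given the scenario of $f_0$, the two replies at $w$ have the same minimizer. Their values have the density $\psi$, translated by amounts that differ by some $s\le b\kappa(w)$. Since $\int((\sqrt\psi)')^2=4\pi^2$,
$$\int\sqrt{\psi(u)\psi(u+s)}\,du\ge1-2\pi^2s^2 .$$
Thus the Hellinger affinity of the two replies is at least $1-20b^2\kappa(w)^2$.

Halt the method also before any observation that would make $20b^2\sum_t\kappa(w_t)^2$ exceed $1/200$. By Markov's inequality, this happens in the original problem with probability at most $24000\,b^2n$. All scenarios are fresh, so backward induction over the observations shows that the two halted runs have affinity at least $1-1/200$. Their total variation distance is therefore at most $1/10$.

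The halted method returns an action outside $v$ with probability at least $1/2-\delta-24000\,b^2n$ in the original problem, and at most $\delta$ in the modified one. Hence $24000\,b^2n\ge1/4$, and the assertion follows. ∎

For a direct comparison, halve the problem used in Corollary 4.3, add the shock $U$, and take $\varepsilon=b/192$. Both $T(F^*-b/16)$ and $T(F^*+\varepsilon)$ are then the whole tree. Our algorithm uses $O((N+b^{-2})\ln(1/(b\delta)))$ observations, while every correct method with independent observations needs at least $cN/b^2$.

## 5 Conclusions

For bounded outcomes and a fixed partition rule, the sampling cost per node is governed by the effect of one split. The variability of the whole objective enters only through a logarithm and the cost of evaluating one decision. Rule (3.1) allocates observations according to the estimated gap, needs no knowledge of the size of the exact tree, and is worst-case optimal in the range of Corollary 4.3. This answers the question of efficiency raised in [14] in a minimax sense. We do not claim a Bayes-optimal index of the Gittins type.

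Some gaps remain. For fixed $\delta$, the upper and lower bounds differ by a factor $\ln(1/\varepsilon)$, and in the dual integral form by a further factor $\ln(2b/\varepsilon)$. For an individual problem, Theorems 3.2 and 4.1 use cutoffs on opposite sides of the optimum, and the corresponding trees can differ greatly in size. Finally, the exact tree may itself be exponentially large. We have not addressed how to choose the partition so as to keep it small.
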